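\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{onlinealgorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bH}{\mathbb H}
\newcommand{\sK}{\mathsf K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\fR}{\mathfrak R}
\newcommand{\fB}{\mathfrak B}
\newcommand{\fs}{\mathfrak s}
\newcommand{\N}{\mathrm N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\regret}{\mathsf{Regret}}
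\newcommand{\inn}[2]{\langle #1,#2\rangle}

\title{Optimal inducing budgets for one-pass Gaussian process prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse Gaussian process (GP) predicts from a small set of inducing points. We determine how many past inputs an online learner must use as inducing points to keep the fast regret rate of the exact GP. For kernels whose eigenvalues decay like $j^{-a}$, the minimax square-loss regret over $T$ rounds with $m$ inducing points has order $T^{1/(a+1)}+Tm^{-a/\omega}$. Here $\omega=1$ for well-specified outcomes, $\omega=3/2$ for arbitrary sequences fixed in advance, and $\omega=2$ when the data may react to the learner. In the last two cases the lower bound loses a logarithmic factor. In terms of the effective dimension $D$, the required budgets are therefore $D$, $D^{3/2}$ and $D^2$. All three upper bounds are attained in one pass, using only kernel evaluations. The basic device is to keep each input with odds proportional to its conditional prior variance. With this rule, the streaming sparse variational posterior also matches the log-loss regret of the exact GP up to a factor close to one and an explicit additive term. This comparison holds for every kernel and every regression function, and needs neither the eigenfunctions nor the horizon.
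\end{abstract}

\section{Introduction}\label{sec:introduction}

The cumulative loss of a GP predictor is a Gaussian marginal likelihood. Its regret against a function $h$ is consequently bounded by the squared reproducing kernel Hilbert space (RKHS) norm of $h$ plus a log-determinant of the kernel matrix \citep{seeger2008}. The log-determinant is an effective dimension and is usually much smaller than the number of observations. The exact predictor nevertheless keeps every input and compares each new input with all of them. Sparse methods compare it only with a few inducing points.

\citet{ohn2026} asked whether the fast regret rates of Bayesian prediction are preserved under such approximations. For GP regression, that paper proves that they are, with a number of inducing variables of the order of the effective dimension. The inducing variables are the coefficients of the leading population eigenfunctions, so the input distribution and its eigenfunctions must be known. Their number is fixed from the horizon, the inputs are i.i.d., and the model is well specified. Inducing points, moving inducing sets and adaptive ranks are left open there, and adversarial outcomes are excluded.

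These cases contain a difficulty that fixed features avoid. A streaming learner must decide whether to keep an input before it knows what will follow. When it later enlarges its inducing set, it cannot return to the discarded data. We therefore ask: how many inducing points does the fast rate require, and can they be chosen in one pass?

We answer both questions. Suppose that the kernel eigenvalues decay like $j^{-a}$. Against the unit ball of the RKHS, the optimal regret and the corresponding effective dimension both have order $D=T^{1/(a+1)}$. The budget needed for this regret depends on how the outcomes arise.

\begin{center}
\begin{tabular}{lcc}
\toprule
Data & Sufficient, in one pass & Necessary, even with access to all past data\\
\midrule
Well specified & $D$ & $D$\\
Arbitrary, fixed in advance & $D^{3/2}$ & $D^{3/2}/\log T$\\
Adaptive to the learner & $D^{2}$ & $D^{2}/\log T$\\
\bottomrule
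\end{tabular}
\end{center}

The best previous budget that we know for arbitrary sequences is $D^{2a/(a-1)}$, or $D^2$ when all inputs are given beforehand, up to logarithmic factors \citep{jezequel2019}.

The first regime rests on a selection rule. An input whose prior variance, given the function values at the current inducing points, equals $r$ is kept with odds $cr$. For inputs fixed in advance, the probability of any selected set is then a principal minor of the kernel matrix divided by an observable normalizer. This bounds the expected number of inducing points by a log-determinant. Moreover, the total squared error that the discarded inputs cause in a function $h$ has expectation at most $\|h\|^2/c$, however long the stream is.

In the second regime the outcomes can be correlated with these errors, which then enter the regret at first order. We cancel the first-order term in expectation with a second random set of points, used only in the mean. What remains is the variance of this correction, and it produces the exponent $3/2$. The lower bound shows that every learner pays this price.

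In the third regime the data can be chosen to defeat any such correction, and the first-order term is unavoidable. The same holds for every deterministic learner on sequences fixed in advance. Randomization thus reduces the required budget by a polynomial factor.

\subsection{Related work}

\paragraph{Sparse and streaming Gaussian processes.}
In the batch setting, sufficient inducing budgets are known for estimation, posterior approximation and contraction \citep{rudi2015,burt2020,nieman2022}. Streaming approximations were developed by \citet{csato2002} and \citet{bui2017}, and we use the variational recursion of the latter. \citet{galy2021} study online selection of inducing points, and \citet{koppel2020} study consistency under online compression. The closest regret result is that of \citet{ohn2026}. Corollary~\ref{cor:sobolev} recovers its rate with the same order of budget, using observed inputs and weaker assumptions.

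\paragraph{Online kernel learning on a budget.}
Second-order learners with growing dictionaries are analyzed by \citet{calandriello2017}, \citet{jezequel2019} and \citet{li2023}. Our correction combines two known ideas. One is to subsample kernel gradient steps with importance weights \citep{zhang2013}. The other is to give the GP mean additional basis functions, orthogonal to those used for the covariance \citep{cheng2017,salimbeni2018}. The new point is that the selection rule itself controls the variance of the subsampled steps. Our surrogate outcomes are a version of the reduced-curvature surrogate loss of \citet{hazan2007}. Lower bounds under restricted access to the kernel matrix were proved for batch learning by \citet{cesabianchi2015}. Our well-specified lower bound uses a block kernel like theirs.

\paragraph{Residual sampling.}
Sampling in proportion to a current residual appears in online facility location \citep{meyerson2001}, low-rank approximation \citep{deshpande2006} and randomly pivoted Cholesky factorization \citep{chen2025}. Closest to our rule is the online column selection of \citet{bhaskara2019}. We make the odds, rather than the probability, proportional to the residual. This leads to exact identities, one of which involves the normalizing constant of a determinantal point process \citep{kulesza2012}.

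\subsection{Contributions and organization}

Section~\ref{sec:main} states the minimax theorem and analyzes the selection rule. Section~\ref{sec:gp} compares the resulting streaming posterior with the exact GP posterior. Section~\ref{sec:corrected} gives the corrected predictor and regret bounds that hold for every kernel. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} discusses what remains open. The proofs are in the appendices.

\subsection{Notation}

Let $\sK$ be a positive semidefinite kernel with separable RKHS $\bH$. For inputs $X_1,\dots,X_T$, put $\phi_t:=\sK(X_t,\cdot)$, so that $h(X_t)=\inn{h}{\phi_t}$ for $h\in\bH$. Put
\[
K_T:=(\sK(X_s,X_t))_{s,t\le T},\qquad \Gamma(c):=\log\det(I+cK_T).
\]
The function $\Gamma$ is concave and vanishes at zero, so $\Gamma(c)/c$ is nonincreasing. We write $\|\cdot\|$ for both RKHS and Euclidean norms, and $\phi\otimes\phi$ for the operator $h\mapsto\inn{h}{\phi}\phi$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $a$.

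\section{Main results}\label{sec:main}

\subsection{Statistical setup}

A possibly randomized learner \emph{with budget $m$} proceeds as follows in round $t$.
\begin{enumerate}[label=(\roman*),nosep]
\item It names an inducing set $I_t\subseteq\{1,\dots,t-1\}$ with $|I_t|\le m$.
\item The environment chooses $X_t$, and the learner is shown $\sK(X_t,X_s)$ for $s\in I_t\cup\{t\}$.
\item The learner predicts $\widehat Y_t\in\R$.
\item The environment chooses $Y_t\in[-1,1]$, and $(X_t,Y_t)$ is revealed.
\end{enumerate}
This definition places no limit on computation or memory. In particular, it allows the learner to reselect its inducing set and refit on all past data in every round. We call a learner \emph{one-pass} if $I_{t+1}\subseteq I_t\cup\{t\}$ and it uses the inputs only through the kernel values in (ii).

An environment consists of a kernel, a nonrandom comparator $h\in\bH$, and a rule for generating the data. The regret is
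\[
\regret(h):=\sum_{t=1}^T\bigl\{(Y_t-\widehat Y_t)^2-(Y_t-h(X_t))^2\bigr\}.
\]
We consider three classes of environments. An \emph{adaptive} environment may use everything that has happened so far, including the learner's past coin tosses. A \emph{well-specified} environment is an adaptive one in which $Y_t$ has conditional mean $h(X_t)$ given everything before step (iv). An \emph{oblivious} environment generates the whole sequence $(X_t,Y_t)_{t\le T}$ independently of the learner's coins. The last class includes every individual sequence, for which $h$ may be taken to be the best comparator in hindsight.

\begin{assumption}[Spectral decay]\label{ass:decay}
For a fixed $a>1$ and all $c>0$,
\[
\E\det(I+cK_T)\le\prod_{j\ge1}(1+cTj^{-a}).
\]
\end{assumption}

The assumption holds if the $j$th eigenvalue of $K_T/T$ is always at most $j^{-a}$. By the next lemma, it also holds for i.i.d.\ inputs whose Mercer eigenvalues, which are those of $\E[\phi_1\otimes\phi_1]$, are at most $j^{-a}$.

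\begin{lemma}[Sufficient condition for spectral decay]\label{lem:decay}
Let $\Sigma$ be a nonrandom trace-class operator. Suppose that, for every $t$, the conditional mean of $\phi_t\otimes\phi_t$ given the history before $X_t$ is at most $\Sigma$. Then $\E\det(I+cK_T)\le\det(I+cT\Sigma)$.
\end{lemma}

\subsection{Main theorem}

For each class, consider the infimum over learners with budget $m$ of the supremum of $\E[\regret(h)]$ over environments in that class that satisfy $\|h\|\le1$ and Assumption~\ref{ass:decay}. Denote the three values by $\cV_{\rm ws}(T,m)$, $\cV_{\rm obl}(T,m)$ and $\cV_{\rm ad}(T,m)$.

\begin{theorem}[Minimax regret on an inducing budget]\label{thm:main}
Let $T,m\ge1$, $D:=T^{1/(a+1)}$ and $\bar m:=m\log(\e T)$. Then
\begin{alignat*}{2}
D+Tm^{-a}&\lesssim\cV_{\rm ws}(T,m)&&\lesssim D+Tm^{-a},\\
D+T\bar m^{-2a/3}&\lesssim\cV_{\rm obl}(T,m)&&\lesssim D+Tm^{-2a/3},\\
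D+T\bar m^{-a/2}&\lesssim\cV_{\rm ad}(T,m)&&\lesssim D+Tm^{-a/2}.
\end{alignat*}
Each upper bound is attained by a one-pass learner that stores at most $m$ inputs and $O(m^2)$ real numbers, and performs $O(m^2)$ arithmetic operations per round.
\end{theorem}

Since $T/D=D^a$, the second terms in the upper bounds equal $D$ at $m=D$, $D^{3/2}$ and $D^2$, respectively. This gives the table in Section~\ref{sec:introduction}.

\subsection{Online random pivoting}

All our learners use the following selection rule.

\begin{onlinealgorithm}[Online random pivoting]\label{alg:pivot}
Fix $c>0$ and set $Z_0=\emptyset$. Let $P_t$ denote the orthogonal projection onto $\operatorname{span}\{\phi_s:s\in Z_t\}$. After $X_t$ arrives, put
\[
u_t:=(I-P_{t-1})\phi_t,\qquad r_t:=\|u_t\|^2,\qquad p_t:=\frac{cr_t}{1+cr_t}.
\]
Toss a fresh coin $B_t\sim\mathrm{Bernoulli}(p_t)$. Set $Z_t=Z_{t-1}\cup\{t\}$ if $B_t=1$, and $Z_t=Z_{t-1}$ otherwise.
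\end{onlinealgorithm}

The number $r_t$ is the prior variance of $f(X_t)$ given the values of $f$ at the current inducing points. The retained and the lost parts of the $t$th feature are
\[
\psi_t:=P_t\phi_t,\qquad \Delta_t:=\phi_t-\psi_t=(1-B_t)u_t.
\]
The lost part is never recovered, even when the inducing set grows later.

\begin{theorem}[Error and size of the inducing set]\label{thm:pivot}
For arbitrary, possibly adaptive, inputs and every fixed $h\in\bH$,
\begin{equation}\label{eq:error}
\E\sum_{t=1}^T\inn{h}{\Delta_t}^2=\frac{\E\|P_Th\|^2}{c}\le\frac{\|h\|^2}{c},
\qquad
\E\sum_{t=1}^T\|\Delta_t\|^2=\frac{\E|Z_T|}{c},
\end{equation}
and $\E|Z_T|\le2\,\E\Gamma(c)$. If the inputs are independent of the learner's randomization, then
\begin{equation}\label{eq:det}
\E\Bigl[\,\prod_{t=1}^T(1+cr_t)\Bigm|X_1,\dots,X_T\Bigr]=\det(I+cK_T)
\qquad\text{and}\qquad \E|Z_T|\le\E\Gamma(c).
\end{equation}
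\end{theorem}

The two identities in \eqref{eq:error} differ by a factor of the size of the inducing set. A bound on the total residual variance alone would give only $\|h\|^2\,\E|Z_T|/c$ for the first sum. Removing this factor is what makes the budget $D$ sufficient.

\section{Streaming sparse variational Gaussian processes}\label{sec:gp}

\subsection{The streaming posterior}

Let $\Pi_0$ be the centered GP prior with kernel $\sK$, and let $\Pi_t$ be the exact posterior under Gaussian noise of variance $\lambda$. Let $\mathcal Q(Z)$ be the set of laws under which the conditional distribution of $f$, given its values at the inputs indexed by $Z$, is that of the prior. The recursion of \citet{bui2017} starts from $Q_0=\Pi_0$ and takes $Q_t$ to minimize
\[
\KL(Q\|Q_{t-1})+\frac1{2\lambda}\int(Y_t-f(X_t))^2\,Q(\dd f)\qquad\text{over }Q\in\mathcal Q(Z_t).
\]
Let $\widetilde f_t$ be the prior conditional mean of $f(X_t)$ given the values indexed by $Z_t$. For $Q\in\mathcal Q(Z_t)$, the integral above equals $\int(Y_t-\widetilde f_t)^2\dd Q+\|\Delta_t\|^2$. Our inducing sets are nested, so $Q_{t-1}\in\mathcal Q(Z_t)$. The Gibbs variational formula therefore gives
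\begin{equation}\label{eq:Q}
Q_t(\dd f)\propto\exp\Bigl\{-\frac1{2\lambda}\sum_{s\le t}(Y_s-\widetilde f_s)^2\Bigr\}\Pi_0(\dd f).
\end{equation}
Thus $Q_t$ is the exact posterior in the \emph{projected model}, where $Y_s\mid f\sim\N(\widetilde f_s,\lambda)$. The prior covariance matrix of $(\widetilde f_t)_{t\le T}$ is $\widetilde K_T:=(\inn{\psi_s}{\psi_t})_{s,t\le T}$. The following Kalman recursion computes \eqref{eq:Q}.

\begin{onlinealgorithm}[Streaming sparse variational GP]\label{alg:gp}
Maintain the Cholesky factor $L$ of the kernel matrix of the inducing points. Maintain also the posterior mean $w$ and covariance $V$ of $L^{-1}f_Z$, where $f_Z$ is the vector of inducing values. In round $t$:
\begin{enumerate}[label=(\roman*),nosep]
\item Compute $q=L^{-1}(\sK(X_s,X_t))_{s\in Z_{t-1}}$, $r_t=\sK(X_t,X_t)-\|q\|^2$ and $\mu_t=q^\top w$. The predictive distribution of $Q_{t-1}$ is $\N(\mu_t,\lambda+r_t+q^\top Vq)$.
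\item Toss $B_t$ as in Algorithm~\ref{alg:pivot}. If $B_t=1$, append $\sqrt{r_t}$ to $q$, the new row $q^\top$ to $L$, a zero to $w$, and a diagonal entry $1$ to $V$.
\item Given $Y_t$, put $k=Vq/(\lambda+q^\top Vq)$, and update $w\leftarrow w+(Y_t-\mu_t)k$ and $V\leftarrow V-kq^\top V$.
\end{enumerate}
\end{onlinealgorithm}

A round takes $O(1+|Z_t|^2)$ operations, and the horizon is not used.

\subsection{Comparison with the exact posterior}

In this subsection $Y_t=f^\star(X_t)+\xi_t$ with i.i.d.\ standard Gaussian noise, and $\lambda=1$. Any other known noise level reduces to this one by scaling. The inputs, the noise and the learner's randomization are independent, and the inputs may otherwise have any joint law. As in \citet{ohn2026}, let $\fR(Q)$ be the expected cumulative log loss of the predictive distributions of $Q_0,\dots,Q_{T-1}$, minus that of the true distributions $\N(f^\star(X_t),1)$. Define $\fR(\Pi)$ in the same way.

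\begin{theorem}[Regret and accuracy of the streaming posterior]\label{thm:gp}
For every kernel, every function $f^\star$, every $c>0$ and every $T$,
\begin{equation}\label{eq:gp}
\sqrt{\fR(Q)}\le\Bigl(1+\frac1{\sqrt c}\Bigr)\sqrt{\fR(\Pi)}+\sqrt{\frac{\E|Z_T|}{c}},
\qquad \E|Z_T|\le\E\Gamma(c).
\end{equation}
If $f^\star$ is instead drawn independently from $\Pi_0$, then
\begin{equation}\label{eq:kl}
\E\,\KL(\Pi_T\|Q_T)\le\frac{\E|Z_T|}{2c}.
\end{equation}
\end{theorem}

The comparison in \eqref{eq:gp} is with the actual regret of the exact GP, and it does not require posterior contraction. For Sobolev regression functions it gives the following result.

\begin{corollary}[Fast regret without eigenfunctions]\label{cor:sobolev}
Let the inputs be i.i.d., with Mercer eigenvalues $\kappa_j\asymp j^{-1-2\fs/d}$ for some $\fs,d>0$. Suppose that $f^\star$ has an expansion in the orthonormal eigenfunctions whose coefficients satisfy $\sum_jj^{2\fs/d}(f_j^\star)^2\le R^2$. Then, for all $c\ge1$ and $T\ge1$,
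\[
\E|Z_T|\lesssim(cT)^{\frac d{d+2\fs}},\qquad
\fR(\Pi)\lesssim T^{\frac d{d+2\fs}},\qquad
\fR(Q)-\fR(\Pi)\lesssim c^{-\frac{\fs}{d+2\fs}}\,T^{\frac d{d+2\fs}},
\]
with constants independent of $c$ and $T$.
\end{corollary}

The choice $c=1$ gives the regret rate and the budget of \citet{ohn2026} at all horizons simultaneously. The conditions $\fs>d$ and bounded eigenfunctions, which are assumed there, are not needed. A large constant $c$ makes the price of approximation an arbitrarily small fraction of the rate.

\begin{remark}[One pass loses only a constant]
Fix the inputs, and let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $K_T$. Let $U$ consist of any $m$ linear inducing variables chosen with knowledge of all the inputs. If $Q$ retains the prior conditional law of $f$ given $U$, then under the prior the chain rule gives
\[
\E\,\KL(\Pi_T\|Q)\ge I(f;Y_1,\dots,Y_T\mid U)\ge\frac12\sum_{j>m}\log(1+\nu_j).
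\]
Here $I$ is conditional mutual information. The second inequality holds because conditioning on $U$ subtracts a matrix of rank at most $m$ from $K_T$. If $\nu_j\asymp Tj^{-a}$ and $T^{1/a}\le m\le T/2$, this lower bound has order $Tm^{1-a}$. With $c=m^a/T$, the bound \eqref{eq:kl} has the same order, and $\E|Z_T|\lesssim m$.
\end{remark}

\section{Corrected prediction for arbitrary outcomes}\label{sec:corrected}

We return to the setup of Section~\ref{sec:main}. If $e_t$ denotes the prediction error, the lost features contribute $2\inn{h}{\sum_te_t\Delta_t}$ to the regret. An extra gradient step along each $e_t\Delta_t$ would cancel this term, but would require keeping every input. We take these steps only on a random subset of the rounds and reweight them.

\begin{onlinealgorithm}[Corrected streaming GP]\label{alg:corrected}
Fix $c,\lambda>0$ and $\eta\ge0$. Set $F_0=0\in\bH$ and $Z'_0=\emptyset$. In round $t$:
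\begin{enumerate}[label=(\roman*),nosep]
\item Perform steps (i) and (ii) of Algorithm~\ref{alg:gp}. Let $\bar\mu_t$ be $\mu_t$ clipped to $[-1,1]$, and predict
\[
\widehat Y_t=\bar\mu_t+\eta g_t,\qquad g_t:=\inn{F_{t-1}}{\Delta_t}.
\]
\item Put $e_t:=Y_t-\bar\mu_t$. Perform step (iii) of Algorithm~\ref{alg:gp} with $\bar\mu_t+2e_t$ in place of $Y_t$.
\item Toss a fresh coin $B'_t\sim\mathrm{Bernoulli}(p_t)$. If $B_t=0$ and $B'_t=1$, set $Z'_t=Z'_{t-1}\cup\{t\}$ and $F_t=F_{t-1}+(e_t/p_t)\phi_t$. Otherwise leave $Z'$ and $F$ unchanged.
\end{enumerate}
\end{onlinealgorithm}

If $B_t=1$, then $g_t=0$. Otherwise $g_t=F_{t-1}(X_t)-q^\top L^{-1}F_Z$, where $F_Z$ is the vector of values of $F_{t-1}$ at the inputs indexed by $Z_{t-1}$. This vector can be updated from the kernel values between $X_t$ and the stored inputs. Hence Algorithm~\ref{alg:corrected} is a one-pass learner with $I_t=Z_{t-1}\cup Z'_{t-1}$, and its cost per round is $O(1+|I_t|^2)$.

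\begin{theorem}[Regret bounds for every kernel]\label{thm:corrected}
Let $c\lambda\ge1$, let $h\in\bH$ be the comparator, and put $\fB:=\lambda\|h\|^2+\E\Gamma(1/\lambda)$. Then Algorithm~\ref{alg:corrected} satisfies
\[
\E[\regret(h)]\le96\,\fB+
\begin{cases}
0&\text{in a well-specified environment, with }\eta=0,\\
24\,T/(c\lambda)^2&\text{in an oblivious environment, with }\eta=1/\lambda,\\
4\,T/(c\lambda)&\text{in an adaptive environment, with }\eta=0.
\end{cases}
\]
In every environment and for every $m$,
\begin{equation}\label{eq:tail}
\Pr(|Z_T|+|Z'_T|>m)\le2^{-m/4}\{1+\E\det(I+cK_T)\}.
\end{equation}
\end{theorem}

Up to a constant, $\fB$ is the standard regret bound for the clipped mean of the exact GP. The ratio $c\lambda$ measures how much finer the inducing set is than the statistical resolution. The correction squares the benefit of this ratio.

\section{Lower bounds}\label{sec:lower}

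It suffices to use the linear kernel on $\ell^2$, for which $\phi_t$ is identified with $X_t$.

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Fix $T,m\ge1$ and a learner with budget $m$. For the linear kernel, there are environments that satisfy $\|h\|\le1$ and Assumption~\ref{ass:decay} and are, respectively,
\begin{enumerate}[label=(\roman*),nosep]
\item both well specified and oblivious, with $\E[\regret(h)]\gtrsim T^{1/(a+1)}+Tm^{-a}$;
\item oblivious, with $\E[\regret(h)]\gtrsim T\bar m^{-2a/3}$;
\item adaptive, with $\E[\regret(h)]\gtrsim T\bar m^{-a/2}$.
\end{enumerate}
If the learner is deterministic, the environment in \textup{(iii)} can be taken to be oblivious.
\end{theorem}

In (ii), an input has about $\bar m$ Gaussian coordinates of size $\sigma\asymp\bar m^{-a/2}$, and one further coordinate $\sigma\epsilon Y_t$. The comparator reads the last coordinate and gains $\sigma\epsilon$ per round. The learner sees that coordinate only through inner products with other inputs, where it is multiplied by a second factor $\epsilon$ and masked by the Gaussian coordinates. Its gain is therefore $O(\epsilon^4)$. The difference is largest at $\epsilon\asymp\sigma^{1/3}$, where it has order $\sigma^{4/3}$. In (iii), the environment knows the inducing set and removes the signal from these inner products altogether, so it can take $\epsilon=1$.

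\section{Conclusion}\label{sec:conclusion}

\citet{ohn2026} proposes that computation need only be as accurate as the statistical resolution of the exact posterior. For well-specified GP prediction, our results confirm this principle for every kernel, in one pass and with observed inputs as inducing points. For arbitrary outcomes a finer approximation is necessary, and Theorem~\ref{thm:main} gives its polynomial order. In none of the three regimes does access to the discarded data improve the minimax exponent.

Some questions remain. Two of the lower bounds lose a logarithmic factor in the budget. All the lower bounds concern learners that see a new input through kernel evaluations against past inputs. They do not cover explicit features, such as random Fourier features, or optimized pseudo-inputs. The regret bounds hold in expectation, the comparator in the adaptive regime is fixed in advance, and operation counts assume exact arithmetic. Finally, we have treated a fixed kernel and quadratic losses. It would be useful to learn the kernel within the budget of the best kernel, and to extend the correction to other likelihoods.

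\appendix

\section{Proofs for Section~\ref{sec:main}}

Throughout the appendices, $\cG_t$ denotes the history just before $B_t$ is tossed. It contains $X_t$. We repeatedly use the identity
\begin{equation}\label{eq:odds}
p_t=cr_t(1-p_t).
\end{equation}
If $r_t=0$, then $B_t=B'_t=0$ and $\Delta_t=0$. Terms with $r_t$ or $p_t$ in a denominator are then omitted.

\subsection{Proof of Lemma~\ref{lem:decay}}

\begin{proof}
Let $J_t:=\det\{I+c\sum_{s\le t}\phi_s\otimes\phi_s+c(T-t)\Sigma\}$. The operator
\[
M:=I+c\sum_{s<t}\phi_s\otimes\phi_s+c(T-t)\Sigma
\]
is determined before $X_t$, and $J_t=\det(M)(1+c\inn{\phi_t}{M^{-1}\phi_t})$. The conditional mean of $J_t$ is therefore at most
\[
\det(M)\{1+c\tr(M^{-1}\Sigma)\}\le\det(M)\det(I+cM^{-1/2}\Sigma M^{-1/2})=J_{t-1}.
\]
Hence $\E\det(I+cK_T)=\E J_T\le J_0=\det(I+cT\Sigma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pivot}}

\begin{proof}
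We have $\|P_th\|^2-\|P_{t-1}h\|^2=B_t\inn{h}{u_t}^2/r_t$. By \eqref{eq:odds},
\[
\E\bigl[\|P_th\|^2-\|P_{t-1}h\|^2\bigm|\cG_t\bigr]
=c(1-p_t)\inn{h}{u_t}^2=c\,\E[\inn{h}{\Delta_t}^2\mid\cG_t].
\]
Likewise $\E[B_t\mid\cG_t]=c\,\E[\|\Delta_t\|^2\mid\cG_t]$. Summing over $t$ proves \eqref{eq:error}. Since $x/(1+x)\le\log(1+x)$, we also have
\begin{equation}\label{eq:size}
\E|Z_T|=\E\sum_tp_t\le\E\sum_t\log(1+cr_t).
\end{equation}

\emph{Independent inputs.} Condition on the inputs. For $S\subseteq\{1,\dots,T\}$, let $K_S$ be the corresponding principal submatrix of $K_T$. Let $r_t(S)$ be the squared distance from $\phi_t$ to $\operatorname{span}\{\phi_s:s\in S,\ s<t\}$. Gram--Schmidt orthogonalization gives $\det(cK_S)=\prod_{t\in S}cr_t(S)$, and hence
\[
\Pr(Z_T=S)=\frac{\det(cK_S)}{\prod_{t=1}^T\{1+cr_t(S)\}}.
\]
Multiply by the denominator and sum over $S$. Since $\sum_S\det(cK_S)=\det(I+cK_T)$, this proves the identity in \eqref{eq:det}. The inequality follows from \eqref{eq:size} and Jensen's inequality.

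\emph{Adaptive inputs.} Put $A_t:=I+c\sum_{s\le t}\phi_s\otimes\phi_s$ and $\tau_t:=c\inn{\phi_t}{A_t^{-1}\phi_t}$. Then $\tau_t$ is $\cG_t$-measurable and equals $1-\det A_{t-1}/\det A_t$, so $\sum_t\tau_t\le\Gamma(c)$. We claim that, on every sample path,
\begin{equation}\label{eq:hadamard}
\prod_{t\in Z_T}cr_t\le\e^{\Gamma(c)}\prod_{t\in Z_T}\tau_t.
\end{equation}
Work in the span of $\phi_1,\dots,\phi_T$. Let $H$ be the matrix with the linearly independent columns $\sqrt c\,\phi_t$, $t\in Z_T$. Let $U$ have orthonormal columns with the same span. Then
\[
\det(H^\top A_T^{-1}H)=\det(H^\top H)\det(U^\top A_T^{-1}U)\ge\e^{-\Gamma(c)}\prod_{t\in Z_T}cr_t.
\]
The inequality follows from eigenvalue interlacing, because all eigenvalues of $A_T^{-1}$ lie in $(0,1]$. By Hadamard's inequality and $A_T\succeq A_t$, the left-hand side is at most $\prod_{t\in Z_T}\tau_t$. This proves \eqref{eq:hadamard}.

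For $\theta>0$, define
\[
M_t(\theta):=\prod_{s\le t}\frac{1+cr_s}{1+\theta\tau_s}\ \prod_{s\in Z_t}\frac{\theta\tau_s}{cr_s}.
\]
Given $\cG_t$, the factor contributed by round $t$ has mean $1$ if $r_t>0$, and equals $1/(1+\theta\tau_t)$ otherwise. Thus $M_t(\theta)$ is a nonnegative supermartingale that starts at $1$. By \eqref{eq:hadamard} and $\prod_t(1+\theta\tau_t)\le\e^{\theta\Gamma(c)}$,
\begin{equation}\label{eq:supermartingale}
M_T(\theta)\ge\theta^{|Z_T|}\,\e^{-(1+\theta)\Gamma(c)}\prod_{t=1}^T(1+cr_t).
\end{equation}
Jensen's inequality with $\theta=1$ gives $\E\sum_t\log(1+cr_t)\le2\,\E\Gamma(c)$. Together with \eqref{eq:size}, this completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}, because the environment in its part (i) belongs to all three classes.

For the upper bounds, put $C_a:=\int_0^\infty\log(1+x^{-a})\,\dd x<\infty$. Assumption~\ref{ass:decay} gives
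\begin{equation}\label{eq:Ca}
\E\Gamma(c)\le\log\E\det(I+cK_T)\le C_a(cT)^{1/a}\qquad\text{for all }c>0.
\end{equation}
Choose $c$ so that $C_a(cT)^{1/a}=(m/8)\log2$. Then $1/c\asymp Tm^{-a}$. Let $\omega=1$, $3/2$ or $2$ according to the class, and set
\[
\lambda:=\max\{D,\ 1/c,\ Tm^{-a/\omega}\}\lesssim D+Tm^{-a/\omega}.
\]
Run Algorithm~\ref{alg:corrected} with the value of $\eta$ given in Theorem~\ref{thm:corrected}. If it is about to store an $(m+1)$st input, predict zero from then on. This learner has budget $m$ and the stated cost.

For the analysis, let the uncapped algorithm continue on the same data. A zero prediction has loss at most $1$. By \eqref{eq:tail}, the cap therefore increases the expected regret by at most $2T\,2^{-m/8}\lesssim Tm^{-a}$. For the uncapped algorithm, \eqref{eq:Ca} gives $\fB\le\lambda+C_a(T/D)^{1/a}=\lambda+C_aD$. Finally,
\[
\frac{T}{(c\lambda)^2}\lesssim Tm^{-2a/3}\quad\text{if }\omega=\tfrac32,
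\qquad
\frac{T}{c\lambda}\lesssim Tm^{-a/2}\quad\text{if }\omega=2.
\]
Theorem~\ref{thm:corrected} now gives the three upper bounds.
\end{proof}

\section{Proofs for Section~\ref{sec:gp}}

\subsection{Proof of Theorem~\ref{thm:gp}}

\begin{proof}
The bound on $\E|Z_T|$ is \eqref{eq:det}. For the regret bound we may assume $\fR(\Pi)<\infty$. Let $\mathbf f:=(f^\star(X_t))_{t\le T}$. Define $\Phi,\Psi:\bH\to\R^T$ by $(\Phi h)_t=\inn{h}{\phi_t}$ and $(\Psi h)_t=\inn{h}{\psi_t}$. Let $s_j$ and $\widetilde s_j$, $j\le T$, be their singular values in decreasing order.

Given the inputs, the exact predictive densities multiply to the density of $\N(0,I+K_T)$. The conditional regret is therefore $\KL(\N(\mathbf f,I)\|\N(0,I+K_T))$. Using $\mathbf f^\top(I+K_T)^{-1}\mathbf f=\min_h\{\|\mathbf f-\Phi h\|^2+\|h\|^2\}$, we obtain
\begin{equation}\label{eq:exact}
2\fR(\Pi)=\E\Bigl[\min_{h\in\bH}\bigl\{\|\mathbf f-\Phi h\|^2+\|h\|^2\bigr\}+\sum_j\chi(s_j)^2\Bigr],
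\end{equation}
where $\chi(s):=\{\log(1+s^2)-s^2/(1+s^2)\}^{1/2}$. Let $\widetilde\fR$ be the regret of the predictive densities of the projected model. The coins $B_t$ are independent of the noise. Conditioning on them as well shows that $\widetilde\fR$ satisfies \eqref{eq:exact} with $\Psi$ and $\widetilde s_j$ in place of $\Phi$ and $s_j$.

We have
\[
\chi(s)^2=\int_0^{s^2}\frac{x\,\dd x}{(1+x)^2}\ge\frac{s^4}{2(1+s^2)^2},
\qquad\text{so}\qquad
0\le\chi'(s)=\frac{s^3}{(1+s^2)^2\chi(s)}\le\frac{\sqrt2\,s}{1+s^2}\le\frac1{\sqrt2}.
\]
The inequality of \citet{mirsky1960} states that $\sum_j(s_j-\widetilde s_j)^2$ is at most the squared Frobenius norm of $\Phi-\Psi$, which is $\sum_t\|\Delta_t\|^2$.

Let $h$ be the minimizer in \eqref{eq:exact}. It depends only on the inputs, and $\E\|h\|^2\le2\fR(\Pi)$. Consider the vectors
\[
v:=\bigl(\mathbf f-\Phi h,\ h,\ (\chi(s_j))_j\bigr),\qquad
\widetilde v:=\bigl(\mathbf f-\Psi h,\ h,\ (\chi(\widetilde s_j))_j\bigr)
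\]
in $\R^T\oplus\bH\oplus\R^T$. Then $\E\|v\|^2=2\fR(\Pi)$ and $\E\|\widetilde v\|^2\ge2\widetilde\fR$. Applying \eqref{eq:error} conditionally on the inputs gives
\[
\E\|\widetilde v-v\|^2\le\E\sum_t\inn{h}{\Delta_t}^2+\frac12\E\sum_t\|\Delta_t\|^2\le\frac{2\fR(\Pi)}c+\frac{\E|Z_T|}{2c}.
\]
Put $x:=(1+c^{-1/2})\sqrt{\fR(\Pi)}$ and $y:=\sqrt{\E|Z_T|/c}$. Minkowski's inequality yields $\widetilde\fR\le(x+y/2)^2$.

By Algorithm~\ref{alg:gp}, the predictive distribution of $Q_{t-1}$ has the same mean as that of the projected model, and its variance is larger by $\|\Delta_t\|^2$. Both variances are at least $1$, so its log loss is larger by at most $\|\Delta_t\|^2/2$. Hence
\[
\fR(Q)\le(x+y/2)^2+y^2/2\le(x+y)^2,
\]
which proves \eqref{eq:gp}.

For \eqref{eq:kl}, condition on the inputs and the coins. The KL divergence from the joint law of $(f,Y_1,\dots,Y_T)$ in the exact model to that in the projected model equals
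\[
\frac12\sum_t\int(f(X_t)-\widetilde f_t)^2\,\Pi_0(\dd f)=\frac12\sum_t\|\Delta_t\|^2.
\]
By the chain rule, it is at least the mean of $\KL(\Pi_T\|Q_T)$ under the exact model. Now use \eqref{eq:error}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sobolev}}

\begin{proof}
Let $J:=\lceil T^{d/(d+2\fs)}\rceil$. Lemma~\ref{lem:decay} and Jensen's inequality give
\[
\E|Z_T|\le\E\Gamma(c)\le\sum_j\log(1+cT\kappa_j)\lesssim c^{d/(d+2\fs)}J.
\]
In \eqref{eq:exact}, take $h$ to be the expansion of $f^\star$ truncated after $J$ terms. Then
\[
\E\|\mathbf f-\Phi h\|^2\le TR^2J^{-2\fs/d}\lesssim J,\qquad
\|h\|^2=\sum_{j\le J}(f^\star_j)^2/\kappa_j\lesssim J.
\]
Also $\sum_j\chi(s_j)^2\le\Gamma(1)$, so $\fR(\Pi)\lesssim J$. Since $c^{-1/2}\le c^{-\fs/(d+2\fs)}$, inequality \eqref{eq:gp} gives $\sqrt{\fR(Q)}\le\sqrt{\fR(\Pi)}+Cc^{-\fs/(d+2\fs)}\sqrt J$ for a constant $C$. Squaring proves the last claim.
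\end{proof}

\section{Proofs for Section~\ref{sec:corrected}}

\subsection{Supporting lemmas}

Note that $|e_t|\le2$. Put
\[
b_t:=\inn{h}{\Delta_t},\qquad \delta_t:=\inn{h}{\psi_t}-\bar\mu_t,
\]
so that $Y_t-h(X_t)=e_t-\delta_t-b_t$. We regard $e$, $b$ and $\delta$ as vectors in $\R^T$. The regret of the uncorrected predictions $\bar\mu_t$ is
\[
\regret_0:=\|e\|^2-\|e-\delta-b\|^2=2\inn e\delta+2\inn eb-\|\delta+b\|^2.
\]
When $c\lambda\ge1$, Theorem~\ref{thm:pivot} and the monotonicity of $\Gamma(c)/c$ give
\begin{equation}\label{eq:basic}
\E\|b\|^2\le\frac{\|h\|^2}c\le\lambda\|h\|^2,\qquad
\frac1\lambda\E\sum_t\|\Delta_t\|^2\le\frac{2\,\E\Gamma(c)}{c\lambda}\le2\,\E\Gamma(1/\lambda).
\end{equation}

\begin{lemma}[Regret before correction]\label{lem:uncorrected}
If $c\lambda\ge1$, then in every environment
\[
\E[\regret_0]\le\tfrac32\lambda\|h\|^2+48\,\E\Gamma(1/\lambda)+2\,\E\inn eb.
\]
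\end{lemma}

\begin{proof}
Let $Y'_t:=\bar\mu_t+2e_t$, $v_t:=\inn{\psi_t}{(\lambda I+\sum_{s<t}\psi_s\otimes\psi_s)^{-1}\psi_t}$ and $\widetilde\Gamma:=\log\det(I+\widetilde K_T/\lambda)$. Fix a sample path. Factor the density of $\N(0,I+\widetilde K_T/\lambda)$ into its successive conditional densities. At the point $(Y'_t)_{t\le T}$, the $t$th conditional has mean $\mu_t$ and variance $1+v_t$. Comparing quadratic forms and determinants gives the ridge regression identities \citep{zhdanov2013}
\begin{equation}\label{eq:ridge}
\sum_t\frac{(Y'_t-\mu_t)^2}{1+v_t}=\min_{f\in\bH}\Bigl\{\sum_t(Y'_t-\inn f{\psi_t})^2+\lambda\|f\|^2\Bigr\},
\qquad\sum_t\log(1+v_t)=\widetilde\Gamma.
\end{equation}

If $\mu_t>1$, then $Y'_t=2Y_t-1\le\bar\mu_t<\mu_t$. The case $\mu_t<-1$ is symmetric. In all cases, therefore, $2|e_t|=|Y'_t-\bar\mu_t|\le|Y'_t-\mu_t|$, and
\[
4e_t^2=\frac{4e_t^2}{1+v_t}+\frac{4e_t^2v_t}{1+v_t}\le\frac{(Y'_t-\mu_t)^2}{1+v_t}+16\log(1+v_t).
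\]
Sum over $t$ and take $f=h$ in \eqref{eq:ridge}. This gives $4\|e\|^2\le\|2e-\delta\|^2+\lambda\|h\|^2+16\widetilde\Gamma$, that is,
\[
2\inn e\delta\le\tfrac12\|\delta\|^2+\tfrac12\lambda\|h\|^2+8\widetilde\Gamma.
\]
Since $\frac12\|\delta\|^2\le\|\delta+b\|^2+\|b\|^2$, we obtain
\[
\regret_0\le\|b\|^2+\tfrac12\lambda\|h\|^2+8\widetilde\Gamma+2\inn eb.
\]
Next, $\psi_t\otimes\psi_t\preceq2\phi_t\otimes\phi_t+2\Delta_t\otimes\Delta_t$. Also $\log\det(A+A')\le\log\det A+\tr A'$ whenever $A\succeq I$ and $A'\succeq0$. Hence
\[
\widetilde\Gamma\le\Gamma(2/\lambda)+\frac2\lambda\sum_t\|\Delta_t\|^2.
\]
As $\Gamma(2/\lambda)\le2\Gamma(1/\lambda)$, the second bound in \eqref{eq:basic} gives $\E\widetilde\Gamma\le6\,\E\Gamma(1/\lambda)$. The first bound in \eqref{eq:basic} completes the proof.
\end{proof}

The next lemma is the source of the exponent $3/2$. The correction sees only the part of $F_t$ outside the span of the inducing features, and the selection rule removes that part at a rate proportional to $g_t^2$.

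\begin{lemma}[Size of the correction]\label{lem:correction}
In every environment, $\E\sum_{t=1}^Tg_t^2\le24T/c^2$.
\end{lemma}

\begin{proof}
Let $W_t:=\|(I-P_t)F_t\|^2$ and $\beta_t:=\inn{F_{t-1}}{u_t}$, so that $g_t=(1-B_t)\beta_t$. If $B_t=1$, the vector $(I-P_{t-1})F_{t-1}$ loses its component along $u_t$. If $B_t=0$ and $B'_t=1$, it gains $(e_t/p_t)u_t$. Otherwise it is unchanged. Thus
\[
W_t-W_{t-1}=-B_t\frac{\beta_t^2}{r_t}+(1-B_t)\frac{B'_t}{p_t}\Bigl(2e_t\beta_t+\frac{e_t^2r_t}{p_t}\Bigr).
\]
The coin $B'_t$ is tossed after $e_t$ is determined, so the factor $B'_t/p_t$ averages to one. By \eqref{eq:odds},
\[
\E\Bigl[B_t\frac{\beta_t^2}{r_t}\Bigm|\cG_t\Bigr]=c\,\E[g_t^2\mid\cG_t],
\qquad
\E\Bigl[(1-B_t)\frac{e_t^2r_t}{p_t}\Bigm|\cG_t\Bigr]\le\frac4c.
\]
Since $\beta_t^2/r_t\le W_{t-1}$, these bounds also show by induction that all terms are integrable. Using $2e_tg_t\le cg_t^2/2+8/c$, we find
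\[
\E W_t-\E W_{t-1}\le-c\,\E g_t^2+2\,\E[e_tg_t]+\frac4c\le-\frac c2\,\E g_t^2+\frac{12}c.
\]
Sum over $t$, and use $W_0=0$ and $W_T\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:corrected}}

\begin{proof}
We may assume $\fB<\infty$ in the regret bounds. When $\eta=0$, we have $\regret(h)=\regret_0$.

\emph{Well-specified environments.} Given everything before $Y_t$, the error $e_t$ has mean $\delta_t+b_t$, which lies in $[-2,2]$. Hence $\E[\regret_0]=\E\|\delta+b\|^2<\infty$, and
\[
2\,\E\inn eb=2\,\E\inn{\delta+b}b\le\tfrac12\E[\regret_0]+2\,\E\|b\|^2.
\]
Lemma~\ref{lem:uncorrected} and \eqref{eq:basic} give $\E[\regret_0]\le7\lambda\|h\|^2+96\,\E\Gamma(1/\lambda)$.

\emph{Adaptive environments.} By \eqref{eq:basic},
\[
2\,\E\inn eb\le\frac{\E\|e\|^2}{c\lambda}+c\lambda\,\E\|b\|^2\le\frac{4T}{c\lambda}+\lambda\|h\|^2.
\]
The claim follows from Lemma~\ref{lem:uncorrected}.

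\emph{Oblivious environments.} Expanding the squares gives
\begin{equation}\label{eq:expand}
\regret(h)=\regret_0-2\eta\sum_te_tg_t+\eta^2\sum_tg_t^2.
\end{equation}
Let $\mathcal H$ be generated by all the data and all the first coins $B_1,\dots,B_T$. The second coins influence neither the data, nor the first coins, nor the predictions $\bar\mu_t$. Therefore all $e_t$, $p_t$ and $\Delta_t$ are $\mathcal H$-measurable, and $\E[B'_t\mid\mathcal H]=p_t$.

For $s<t$, the vector $\Delta_t$ is orthogonal to the range of $P_t$, which contains $\psi_s$. Thus $\inn{\phi_s}{\Delta_t}=\inn{\Delta_s}{\Delta_t}$. Since $\Delta_s=0$ whenever $B_s=1$ or $p_s=0$, it follows that
\[
\E[g_t\mid\mathcal H]=\sum_{s<t}e_s\inn{\Delta_s}{\Delta_t}.
\]
With $\Xi:=\sum_te_t\Delta_t$, this yields
\[
2\,\E\sum_te_tg_t=\E\|\Xi\|^2-\E\sum_te_t^2\|\Delta_t\|^2.
\]
On the other hand, $2\inn eb=2\inn h\Xi\le\|h\|^2/\eta+\eta\|\Xi\|^2$. Insert both relations and Lemma~\ref{lem:uncorrected} into \eqref{eq:expand}. The terms $\eta\,\E\|\Xi\|^2$ cancel. With $\eta=1/\lambda$, Lemma~\ref{lem:correction} and \eqref{eq:basic} leave
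\[
\E[\regret(h)]\le\tfrac52\lambda\|h\|^2+56\,\E\Gamma(1/\lambda)+\frac{24T}{(c\lambda)^2}.
\]

\emph{Number of stored inputs.} The factor $2^{B'_t}/(1+p_t)$ has mean one given everything before $B'_t$. Hence $M_t(2)\prod_{s\le t}2^{B'_s}/(1+p_s)$ is a supermartingale. By \eqref{eq:supermartingale} and $p_t\le cr_t$,
\[
\E\bigl[2^{|Z_T|+|Z'_T|}\e^{-3\Gamma(c)}\bigr]\le1.
\]
If $|Z_T|+|Z'_T|>m$, then either $\e^{\Gamma(c)}>2^{m/4}$ or the variable in brackets exceeds $2^{m/4}$. Markov's inequality, applied to both events, proves \eqref{eq:tail}.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

Let $(\mathbf e_j)_{j\ge1}$ be the standard basis of $\ell^2$. By Lemma~\ref{lem:decay}, Assumption~\ref{ass:decay} holds whenever, for some $n$, the inputs lie in $\R^n$ and their conditional second moment matrices are at most $n^{-a}I_n$.

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

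\begin{proof}
For $N\ge1$ and $\vartheta\in\{-1,1\}^N$, let $J_t$ be i.i.d.\ uniform on $\{1,\dots,N\}$, and put
\[
X_t:=N^{(1-a)/2}\mathbf e_{J_t},\qquad
h:=\frac1{2\sqrt N}\sum_{j\le N}\vartheta_j\mathbf e_j,\qquad
\beta:=\tfrac12N^{-a/2}.
\]
Let $Y_t\in\{-1,1\}$ have conditional mean $h(X_t)=\beta\vartheta_{J_t}$, independently over rounds. This environment is well specified and oblivious, and the second moment matrix of $X_t$ is $N^{-a}I_N$. Its expected regret is $\sum_t\E(\widehat Y_t-\beta\vartheta_{J_t})^2$.

First take $N=4m$, and let $\vartheta$ have $2m$ entries of each sign. Condition on the past and on the learner's randomization. At least $m$ indices of each sign are absent from $\{J_s:s\in I_t\}$. All these values of $J_t$ give the learner the same kernel values, and hence the same prediction $y$. The expected regret in round $t$ is therefore at least
\[
\frac mN\{(y-\beta)^2+(y+\beta)^2\}\ge\frac{\beta^2}2\gtrsim m^{-a}.
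\]

Next take $N=\lceil T^{1/(a+1)}\rceil$, and average over a uniform $\vartheta$. Condition on $J_t=j$ and on all signs other than $\vartheta_j$. The KL divergence between the laws of the past data under $\vartheta_j=1$ and $\vartheta_j=-1$ is at most
\[
\frac TN\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{8T\beta^2}{3N}\le\frac23.
\]
By Pinsker's inequality, their total variation distance is at most $1/\sqrt3$. Integrating over the common part of the two laws shows that the average regret in round $t$ is at least $(1-1/\sqrt3)\beta^2$. Some $\vartheta$ thus has expected regret $\gtrsim TN^{-a}\asymp T^{1/(a+1)}$. The worse of the two environments proves (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

The following construction is used for both (ii) and (iii). Let $N:=\lceil Cm\log(\e T)\rceil$, where the absolute constant $C$ is large enough that
\begin{equation}\label{eq:N}
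N\ge16m,\qquad T^m\e^{-N/32}\le\tfrac14,\qquad
\tfrac12\sqrt N\ge\sqrt m\,\bigl\{2+\sqrt{2\log(8T)}\bigr\}.
\end{equation}
Put $\sigma^2:=(N+1)^{-a}/3$ and $h:=\mathbf e_{N+1}$. Let $G_t\sim\N(0,I_N)$ and uniform signs $S_t$ be mutually independent. For a set $I$ of rounds, let $G_I$ be the matrix with rows $G_s$, $s\in I$.

For $k\le N$, the smallest singular value of a $k\times N$ standard Gaussian matrix is less than $\sqrt N-\sqrt k-x$ with probability at most $\e^{-x^2/2}$ \citep[Theorem~II.13]{davidson2001}. Take $x=\sqrt N/4$ and apply a union bound over at most $T^m$ sets. With probability at least $3/4$,
\begin{equation}\label{eq:rip}
s_{\min}(G_I)\ge\tfrac12\sqrt N\qquad\text{for all }I\subseteq\{1,\dots,T\}\text{ with }1\le|I|\le m.
\end{equation}

\begin{lemma}[A masked sign]\label{lem:sign}
Let $P$ be an orthogonal projection in $\R^N$ whose kernel has dimension $n\ge6$, and let $v$ lie in its range. Let $G\sim\N(0,I_N)$, and let $S$ be an independent uniform sign. Then every predictor $\widehat S$ based on $(PG+Sv,\|G\|^2)$ satisfies $\E(S-\widehat S)^2\ge1-2\|v\|^2$.
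\end{lemma}

\begin{proof}
We may assume $v\ne0$. The variable $\|G-PG\|^2$ is $\chi^2_n$ and independent of $PG$. Hence $(PG+\theta v,\|G\|^2)$ has density
\[
\pi_\theta(z,y)\propto\e^{-y/2}\bigl(y-\|z-\theta v\|^2\bigr)_+^{n/2-1},
\]
with a normalizing constant that does not depend on $\theta$. Since $n\ge6$, the function $\theta\mapsto\sqrt{\pi_\theta(z,y)}$ is absolutely continuous. The score is $(n-2)\inn v{PG}/\|G-PG\|^2$, and $\E(\chi_n^2)^{-2}=1/\{(n-2)(n-4)\}$. The Fisher information is therefore
\[
\mathcal I=\frac{n-2}{n-4}\|v\|^2\le2\|v\|^2
\]
for every $\theta$. Since $\|\partial_\theta\sqrt{\pi_\theta}\|_{L^2}=\sqrt{\mathcal I}/2$, integration over $\theta\in[-1,1]$ gives $\int(\sqrt{\pi_1}-\sqrt{\pi_{-1}})^2\le\mathcal I$. The best predictor is $(\pi_1-\pi_{-1})/(\pi_1+\pi_{-1})$, and its mean squared error is
\[
1-\int\frac{(\pi_1-\pi_{-1})^2}{2(\pi_1+\pi_{-1})}\ge1-\int(\sqrt{\pi_1}-\sqrt{\pi_{-1}})^2\ge1-2\|v\|^2.\qedhere
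\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $\epsilon:=(\sigma/4)^{1/3}<1$. Call round $t$ active if the inequality in \eqref{eq:rip} holds for all nonempty $I\subseteq\{1,\dots,t-1\}$ with $|I|\le m$. In an active round, set
\[
X_t:=\sigma(G_t,\epsilon S_t)\in\R^{N+1},\qquad Y_t:=S_t.
\]
In an inactive round, set $X_t=0$ and $Y_t=0$, so that the round contributes nonnegative regret. This environment is oblivious. Its conditional second moment matrices are at most $\sigma^2I_{N+1}$, so Assumption~\ref{ass:decay} holds.

Consider an active round, and condition on the past and on the learner's randomization. All earlier rounds were active. Let $P$ project onto $\operatorname{span}\{G_s:s\in I_t\}$. Let $w$ be the vector in this span that solves $\inn w{G_s}=S_s$ for all $s\in I_t$. Then $\|w\|\le2\sqrt{m/N}\le1$. The learner observes
\[
\inn{X_t}{X_s}=\sigma^2\inn{PG_t+S_t\epsilon^2w}{G_s}\quad(s\in I_t),
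\qquad \|X_t\|^2=\sigma^2(\|G_t\|^2+\epsilon^2).
\]
By Lemma~\ref{lem:sign} with $v=\epsilon^2w$, its expected loss is at least $1-2\epsilon^4=1-\sigma\epsilon/2$. The comparator has loss $(1-\sigma\epsilon)^2\le1-\sigma\epsilon$. Every round is active with probability at least $3/4$, and so
\[
\E[\regret(h)]\ge\tfrac38T\sigma\epsilon\gtrsim T\sigma^{4/3}\gtrsim T\bar m^{-2a/3}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(iii)}

\begin{proof}
We define vectors $G'_t\in\R^N$ recursively. After the learner names $I_t$, call round $t$ active if all earlier rounds were active and the system
\[
\inn w{G'_s}=S_s\qquad(s\in I_t)
\]
has a solution of norm at most $1$. In that case, let $w_t$ be the solution of minimum norm. Put $\widehat w_t:=w_t/\|w_t\|$, with $\widehat w_t=0$ if $w_t=0$, and set
\[
\zeta_t:=\inn{G_t}{\widehat w_t},\qquad
G'_t:=G_t-\zeta_t\widehat w_t-S_tw_t,\qquad
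X_t:=\sigma(G'_t,S_t),\qquad Y_t:=S_t.
\]
In an inactive round, set $X_t=0$, $Y_t=0$ and $\zeta_t=0$. In an active round,
\[
X_t/\sigma=(G_t-\zeta_t\widehat w_t,0)+S_t(-w_t,1).
\]
The two terms are conditionally independent and centered, with second moment matrices at most $I_{N+1}$ and $2I_{N+1}$. Hence Assumption~\ref{ass:decay} holds.

In an active round, the learner observes
\begin{align*}
\inn{X_t}{X_s}&=\sigma^2\inn{G_t-\zeta_t\widehat w_t}{G'_s}\qquad(s\in I_t),\\
\|X_t\|^2&=\sigma^2\bigl(\|G_t-\zeta_t\widehat w_t\|^2+\|w_t\|^2+1\bigr).
\end{align*}
None of these values involves $S_t$. The learner's expected loss is thus at least $1$, while the comparator has loss $(1-\sigma)^2\le1-\sigma$. Inactive rounds contribute nonnegative regret.

It remains to bound the probability of an inactive round. Given the past, $\zeta_t$ is either standard normal or zero. Hence $\max_t|\zeta_t|\le\sqrt{2\log(8T)}$ with probability at least $3/4$. Suppose that this bound and \eqref{eq:rip} both hold, which has probability at least $1/2$. If all rounds before $t$ were active, then $\|G'_s-G_s\|\le1+\sqrt{2\log(8T)}$ for $s<t$. If $I_t$ is empty, round $t$ is active. Otherwise, \eqref{eq:N} gives
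\[
s_{\min}(G'_{I_t})\ge\tfrac12\sqrt N-\sqrt m\,\bigl\{1+\sqrt{2\log(8T)}\bigr\}\ge\sqrt m.
\]
The right-hand side of the linear system has norm at most $\sqrt m$, so round $t$ is again active. By induction, all rounds are active on this event. Therefore
\[
\E[\regret(h)]\ge T\sigma/2\gtrsim T\bar m^{-a/2}.
\]
If the learner is deterministic, the environment can simulate it and generate the entire sequence in advance. The environment is then oblivious.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Bhaskara et~al.(2019)]{bhaskara2019}
A.~Bhaskara, S.~Lattanzi, S.~Vassilvitskii and M.~Zadimoghaddam. Residual based sampling for online low rank approximation. In \emph{Foundations of Computer Science}, 2019.

\bibitem[Bui et~al.(2017)]{bui2017}
T.~D. Bui, C.~V. Nguyen and R.~E. Turner. Streaming sparse Gaussian process approximations. In \emph{Advances in Neural Information Processing Systems}, 2017.

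\bibitem[Burt et~al.(2020)]{burt2020}
D.~R. Burt, C.~E. Rasmussen and M.~van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. \emph{Journal of Machine Learning Research}, 21(131), 2020.

\bibitem[Calandriello et~al.(2017)]{calandriello2017}
D.~Calandriello, A.~Lazaric and M.~Valko. Efficient second-order online kernel learning with adaptive embedding. In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem[Cesa-Bianchi et~al.(2015)]{cesabianchi2015}
N.~Cesa-Bianchi, Y.~Mansour and O.~Shamir. On the complexity of learning with kernels. In \emph{Conference on Learning Theory}, 2015.

\bibitem[Chen et~al.(2025)]{chen2025}
Y.~Chen, E.~N. Epperly, J.~A. Tropp and R.~J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. \emph{Communications on Pure and Applied Mathematics}, 78, 2025.

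\bibitem[Cheng and Boots(2017)]{cheng2017}
C.-A. Cheng and B.~Boots. Variational inference for Gaussian process models with linear complexity. In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem[Csat\'o and Opper(2002)]{csato2002}
L.~Csat\'o and M.~Opper. Sparse on-line Gaussian processes. \emph{Neural Computation}, 14, 2002.

\bibitem[Davidson and Szarek(2001)]{davidson2001}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~1. North-Holland, 2001.

\bibitem[Deshpande et~al.(2006)]{deshpande2006}
A.~Deshpande, L.~Rademacher, S.~Vempala and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2, 2006.

\bibitem[Galy-Fajou and Opper(2021)]{galy2021}
T.~Galy-Fajou and M.~Opper. Adaptive inducing points selection for Gaussian processes. arXiv:2107.10066, 2021.

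\bibitem[Hazan et~al.(2007)]{hazan2007}
E.~Hazan, A.~Agarwal and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.

\bibitem[J\'ez\'equel et~al.(2019)]{jezequel2019}
R.~J\'ez\'equel, P.~Gaillard and A.~Rudi. Efficient online learning with kernels for adversarial large scale problems. In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem[Koppel et~al.(2020)]{koppel2020}
A.~Koppel, H.~Pradhan and K.~Rajawat. Consistent online Gaussian process regression without the sample complexity bottleneck. arXiv:2004.11094, 2020.

\bibitem[Kulesza and Taskar(2012)]{kulesza2012}
A.~Kulesza and B.~Taskar. Determinantal point processes for machine learning. \emph{Foundations and Trends in Machine Learning}, 5, 2012.

\bibitem[Li and Liao(2023)]{li2023}
J.~Li and S.~Liao. Nearly optimal algorithms with sublinear computational complexity for online kernel regression. In \emph{International Conference on Machine Learning}, 2023.

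\bibitem[Meyerson(2001)]{meyerson2001}
A.~Meyerson. Online facility location. In \emph{Foundations of Computer Science}, 2001.

\bibitem[Mirsky(1960)]{mirsky1960}
L.~Mirsky. Symmetric gauge functions and unitarily invariant norms. \emph{Quarterly Journal of Mathematics}, 11, 1960.

\bibitem[Nieman et~al.(2022)]{nieman2022}
D.~Nieman, B.~Szab\'o and H.~van Zanten. Contraction rates for sparse variational approximations in Gaussian process regression. \emph{Journal of Machine Learning Research}, 23(205), 2022.

\bibitem[Ohn(2026)]{ohn2026}
I.~Ohn. Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706, 2026.

\bibitem[Rudi et~al.(2015)]{rudi2015}
A.~Rudi, R.~Camoriano and L.~Rosasco. Less is more: Nystr\"om computational regularization. In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem[Salimbeni et~al.(2018)]{salimbeni2018}
H.~Salimbeni, C.-A. Cheng, B.~Boots and M.~Deisenroth. Orthogonally decoupled variational Gaussian processes. In \emph{Advances in Neural Information Processing Systems}, 2018.

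\bibitem[Seeger et~al.(2008)]{seeger2008}
M.~W. Seeger, S.~M. Kakade and D.~P. Foster. Information consistency of nonparametric Gaussian process methods. \emph{IEEE Transactions on Information Theory}, 54, 2008.

\bibitem[Zhang et~al.(2013)]{zhang2013}
L.~Zhang, J.~Yi, R.~Jin, M.~Lin and X.~He. Online kernel learning with a near optimal sparsity bound. In \emph{International Conference on Machine Learning}, 2013.

\bibitem[Zhdanov and Kalnishkan(2013)]{zhdanov2013}
F.~Zhdanov and Y.~Kalnishkan. An identity for kernel ridge regression. \emph{Theoretical Computer Science}, 473, 2013.

\end{thebibliography}

\end{document}
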